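\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Mo}{M}
\DeclareMathOperator{\So}{S}
\DeclareMathOperator{\To}{T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}
\newtheorem*{remarksnn}{Remarks and contributions}

\title{Double bracket flows with Monge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

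\begin{abstract}
We study the function $\sum w_{ij}|B_{ij}|^2$ on the complex matrices with prescribed singular values, and the associated isospectral o.d.e.\ $\dot H=[H,[H,W\circ H]]$. Suppose that the weights decrease strictly along rows and columns and satisfy the Monge inequalities of transportation theory. We prove that if the nonzero singular values are distinct, or the Monge inequalities are strict, then every critical point with negative semidefinite Hessian is a sorted diagonal matrix. Conversely, the conditions on the weights are necessary if this is to hold for all submatrices of $W$ and all distinct singular values. It follows that positive weights of this kind, placed on the entries with $i+j$ odd, give a flow that reduces almost every Hermitian matrix with simple spectrum to explicit, sorted $2\times2$ blocks, with one $1\times1$ block for $n$ odd. These flows include a family of extensions of the Kac--van Moerbeke flow. For real symmetric matrices we obtain the same conclusion when $n\le 9$. In every dimension, symmetric weights of this kind diagonalize every positive definite matrix, real or complex.
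\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{s:intro}

The double bracket equation $\dot H=[H,[H,N]]$ of \citet{Brockett} is an algorithm because almost all of its solutions reach the same answer. It is the gradient flow of the linear function $\tr(NH)$ on a set of isospectral matrices. The critical points of this function can be listed, and all of them except the global maximizers are unstable; see \citep{HM}.

\citet{SCRL} wrote the flow of \citet{KvM} on zero-diagonal Jacobi matrices as a double bracket equation in which $N$ depends on the state. Their $N(H)$ multiplies the entries $H_{i,i+1}$ and $H_{i+1,i}$ by $i-2$ and discards the others, and the solutions converge to sorted $2\times2$ blocks. They point out two limitations. Their equation has no parameter that plays the role of Brockett's $N$. Moreover, on full symmetric matrices it has infinitely many equilibria, and their convergence proof does not apply.

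Their formula suggests taking the multipliers themselves as the parameter. For a real symmetric matrix $W=(w_{ij})$, consider the o.d.e.
\begin{equation}\label{e:flow}
 \dot H=\bigl[H,[H,W\circ H]\bigr],\qquad H(0)=H_0,
\end{equation}
where $\circ$ is the entrywise product. It is the gradient flow of the quadratic function
\[
 f(H)\Let\tfrac12\sum_{i,j}w_{ij}|H_{ij}|^2 .
\]
The case $W=I$ is the flow of \citet{CD} and \citet{Wegner}, and other functions of the diagonal entries are treated in \citep{Chen}. \citet{BW} used the same weighted sum of squares on the orthogonal group to attack the assignment problem. There, assignments that are merely optimal under pairwise exchanges give attractors; see also \citep{Wong}. Some hypothesis on $W$ is unavoidable: if $H$ has rank one and $W$ is an adjacency matrix, maximizing $f$ is the maximum clique problem \citep{MS}.

For which weights, then, does the flow compute and sort? We show that the relevant condition is the one that \citet{Hoffman} found for the transportation problem. He proved that the north-west corner rule is optimal for all supplies and demands exactly when the costs satisfy the Monge inequalities; \citep{BKR} is a survey. Our first theorem is a counterpart for matrices with prescribed singular values, with local ascent in place of the greedy rule.

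We first fix the notation. We call $W\in\R^{p\times q}$ a \emph{monotone Monge matrix} if its entries decrease strictly along each row and each column and
\begin{equation}\label{e:monge}
 w_{ij}+w_{i'j'}\ge w_{ij'}+w_{i'j}\qquad\text{for all } i<i',\ j<j'.
\end{equation}
This is the direction of the inequality that suits maximization. We call $W$ \emph{strict} if all the inequalities \eqref{e:monge} are strict. Both properties pass to submatrices and to the transpose. Throughout, $\Sigma$ is a $p\times q$ diagonal matrix with diagonal $\sigma_1\ge\sigma_2\ge\dots\ge0$, and
\begin{align*}
 \So(\Sigma)&\Let\{U\Sigma V^*\mid U,V\text{ unitary}\},\\
 \To(\Sigma)&\Let\{B\text{ diagonal}\mid |B_{aa}|=\sigma_a\text{ for all }a\},\\
 F_W(B)&\Let\textstyle\sum_{i,j}w_{ij}|B_{ij}|^2 .
\end{align*}
We write $\Mo(\lambda)$ for the set of Hermitian matrices with spectrum $\lambda$, and $\norm{\cdot}$ for the Frobenius norm. ``Almost every'' refers to the invariant measure on the orbit in question. A \emph{second-order critical point} is a critical point with negative semidefinite Hessian. Every local maximum is one.

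\begin{theorem}\label{t:monge}
Let $W\in\R^{p\times q}$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item Suppose that $W$ is a monotone Monge matrix, and that either the nonzero $\sigma_a$ are distinct or $W$ is strict. Then the second-order critical points of $F_W$ on $\So(\Sigma)$ are exactly the elements of $\To(\Sigma)$. In particular, every local maximum is global.
\item Conversely, suppose that for every submatrix $W'$ of $W$, and every $\Sigma$ of the size of $W'$ with distinct diagonal entries, all maximizers of $F_{W'}$ on $\So(\Sigma)$ lie in $\To(\Sigma)$. Then $W$ is a monotone Monge matrix.
\item If $W$ is a monotone Monge matrix, $\Sigma$ has rank at most $4$, and the nonzero $\sigma_a$ are distinct, then the conclusion of {\rm(i)} also holds with $\So(\Sigma)$ and $\To(\Sigma)$ replaced by their subsets of real matrices.
\end{enumerate}
\end{theorem}

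The second theorem turns this into block-diagonalization.

\begin{theorem}\label{t:flow}
Let $n\ge2$, $m\Let\lfloor n/2\rfloor$ and $\lambda_1>\dots>\lambda_n$. Let $W\in\R^{n\times n}$ be symmetric with $w_{ij}=0$ for $i+j$ even, and suppose that
\[
 \widehat W\Let\bigl(w_{n+2-2a,\;n+1-2b}\bigr)_{1\le a\le n-m,\ 1\le b\le m}
\]
is a monotone Monge matrix with positive entries.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item For every $H_0\in\Mo(\lambda)$ the solution of \eqref{e:flow} exists for all $t\ge0$, remains in $\Mo(\lambda)$, and converges.
\item For almost every $H_0\in\Mo(\lambda)$,
\[
 \lim_{t\to\infty}H(t)=
 \begin{cases}
  A_m\oplus\dots\oplus A_1,& n\text{ even},\\
  (\lambda_{m+1})\oplus A_m\oplus\dots\oplus A_1,& n\text{ odd},
 \end{cases}
\]
where, for some numbers $\zeta_a$ of modulus one,
\[
 A_a=\frac{\lambda_a+\lambda_{n+1-a}}2\begin{pmatrix}1&0\\0&1\end{pmatrix}
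 +\frac{\lambda_a-\lambda_{n+1-a}}2\begin{pmatrix}0&\zeta_a\\ \bar\zeta_a&0\end{pmatrix}.
\]
\item If $n\le9$, the same holds for almost every real symmetric $H_0$ with spectrum $\lambda$.
\item If $w_{i,i+1}=i$ for all $i$, then \eqref{e:flow} restricts to the Kac--van Moerbeke flow on zero-diagonal Jacobi matrices.
\end{enumerate}
\end{theorem}

When the whole of $W$ is a monotone Monge matrix, the flow diagonalizes positive definite matrices, and the field plays no role.

\begin{theorem}\label{t:pd}
Let $W\in\R^{n\times n}$ be a symmetric monotone Monge matrix and let $\lambda_1\ge\dots\ge\lambda_n>0$. Consider \eqref{e:flow} on the real symmetric matrices, or on the Hermitian matrices, with spectrum $\lambda$. Every solution converges to a diagonal matrix, and almost every solution converges to $\diag(\lambda_1,\dots,\lambda_n)$.
\end{theorem}

\begin{remarksnn}\mbox{}
\begin{enumerate}[label=\arabic*.,leftmargin=*]
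\item Monotone Monge matrices form a convex cone with nonempty interior, so no algebraic relation among the weights is assumed. For additive weights $w_{ij}=\alpha_i+\beta_j$, the function $F_W$ is a sum of two functions of Brockett's type, in $BB^*$ and in $B^*B$. A potential of this kind underlies the gradient form of the Kac--van Moerbeke flow in \citep{Penskoi}. For $\Sigma=I$ and $w_{ij}=\alpha_i\beta_j$, $F_W$ is Brockett's function itself, whose relation to the Monge--Kantorovich problem is discussed in \citep{BR}. We know of no earlier theorem that excludes spurious local maxima for general Monge weights and singular values.
\item The maximum \emph{value} of $F_W$ is elementary. It follows from the decomposition \eqref{e:corners} below and interlacing. A similar decomposition into blocks, with the same pairing of $\lambda_a$ and $\lambda_{n+1-a}$, is used by \citet{FFB}, building on \citet{BloW}. The content of our theorems is the instability of all the other critical points.
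\item These critical points need not be block-diagonal in any ordering of the indices (Example \ref{ex:saddle}), and we do not classify them. To each upper left corner of $B$ we attach a variation, obtained by changing the phases of some columns and restoring a triangular form by a QR factorization. Stability makes a number $\gamma_{kl}$ associated with this variation nonnegative. Criticality says that a combination of these numbers vanishes, and the Monge condition says that its coefficients are nonnegative. The idea of summing second variations built from a symmetry is familiar from \citep{LS}.
\item The weights in Theorem \ref{t:flow} are positive on all entries with $i+j$ odd. Our extensions of the Kac--van Moerbeke flow therefore differ from the one with tridiagonal $W$ proposed at the end of \citep{SCRL}, and we make no claim about that one. For $n\ge10$ we do not prove Theorem \ref{t:flow}(ii) on the real orbit. A real matrix of any size with simple spectrum can be treated by first conjugating it with a random unitary matrix.
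\end{enumerate}
\end{remarksnn}

\textit{Outline of the article:} The three theorems are proved in \S\ref{s:proof}. In \S\ref{s:examples} we give examples, including one in which the Monge condition fails, and \S\ref{s:concl} records two open questions.

\section{Proofs of the Theorems}\label{s:proof}

The passage from critical points to trajectories rests on two known results.

\begin{proposition}[\citep{Loj}, \citep{Lee}]\label{p:gradient}
Let $g$ be a real analytic function on a compact real analytic Riemannian manifold. Every solution of $\dot x=\grad g(x)$ converges to a critical point. For almost every initial condition the limit is a second-order critical point.
\end{proposition}

The first assertion is \L ojasiewicz's theorem. For the second we use \citep[Theorem 2]{Lee}: for a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. The fixed points need not be isolated. We apply this to the time-one map of the flow, whose differential at a critical point is the exponential of the Hessian.

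In the next five lemmas $W$ is a $p\times q$ monotone Monge matrix and $F\Let F_W$. We denote the rows of $B$ by $b_1,\dots,b_p$ and put
\[
 N\Let W\circ B,\qquad D_i\Let\diag(w_{i1},\dots,w_{iq}).
\]
Thus $F(B)=\sum_ib_iD_ib_i^*$, the $i$-th row of $N$ is $b_iD_i$, and $D_i-D_j$ is positive definite for $i<j$. Let $P_k$ be the orthogonal projection onto the first $k$ coordinates, of the size required by the context, and let $P_k^\perp\Let I-P_k$. With $w_{ij}\Let0$ for $i>p$ or $j>q$, we have
\begin{equation}\label{e:corners}
 N=\sum_{k=1}^p\sum_{l=1}^qc_{kl}P_kBP_l,\qquad
 c_{kl}\Let w_{kl}-w_{k,l+1}-w_{k+1,l}+w_{k+1,l+1}.
\end{equation}
For $l<q$ the hypothesis gives $c_{kl}\ge0$ for all $k$, and $c_{pl}>0$. If $W$ is strict, all these coefficients are positive.

\begin{lemma}\label{l:first}
Let $B$ be a critical point of $F$ on $\So(\Sigma)$. Then $NB^*$ and $B^*N$ are Hermitian, and
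\begin{gather}
 b_i(D_i-D_j)b_j^*=0\qquad\text{for all }i,j,\label{e:orth}\\
 \sum_{k\le p,\ l<q}c_{kl}\,P_l^\perp B^*P_kBP_l=0.\label{e:sum}
\end{gather}
If $B$ is a second-order critical point, then also
\begin{equation}\label{e:swap}
 b_j(D_i-D_j)b_j^*\le b_i(D_i-D_j)b_i^*\qquad\text{for } i<j.
\end{equation}
\end{lemma}

\begin{proof}
For skew-Hermitian $\Omega$, the derivatives of $F$ in the directions $\Omega B$ and $B\Omega$ are $2\re\tr(\Omega BN^*)$ and $2\re\tr(N^*B\Omega)$. They vanish for all $\Omega$ exactly when $NB^*$ and $B^*N$ are Hermitian. The first condition, written entrywise, is \eqref{e:orth}. Let $L$ be the left-hand side of \eqref{e:sum}. By \eqref{e:corners}, $B^*N-N^*B=L-L^*$. Since $L$ is strictly lower triangular, the second condition gives $L=0$.

Now let a unitary matrix $U$ act on the rows $i<j$ only, and put $s\Let|U_{ij}|^2$. The contribution of these two rows to $F$ is
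\[
 b_i(D_i-D_j)b_i^*+\tr\bigl(D_j(b_i^*b_i+b_j^*b_j)\bigr),
\]
and $U$ does not change the second term. Using \eqref{e:orth} in the first term, we obtain
\begin{equation}\label{e:tworows}
 F(UB)-F(B)=s\bigl(b_j(D_i-D_j)b_j^*-b_i(D_i-D_j)b_i^*\bigr).
\end{equation}
Taking for $U$ a real rotation through a small angle proves \eqref{e:swap}.
\end{proof}

\begin{lemma}\label{l:rank}
Let $B$ be a critical point and fix $i$. For scalars $z_i,\dots,z_p$ put $y\Let\sum_{j\ge i}z_jb_j$ and $y_k\Let\sum_{j>k}z_jb_j$ for $k\ge i$. Then
\begin{equation}\label{e:tri}
 \sum_{j\ge i}z_jb_j(D_i-D_j)y^*=\sum_{k=i}^{p-1}y_k(D_k-D_{k+1})y_k^* .
\end{equation}
If $B$ is a second-order critical point of rank $r$, then $B$ vanishes outside its leading $r\times r$ block.
\end{lemma}

\begin{proof}
By \eqref{e:orth}, $b_j(D_i-D_j)b_{j'}^*=b_j(D_i-D_{\min(j,j')})b_{j'}^*$. Write $D_i-D_{\min(j,j')}$ as the sum of $D_k-D_{k+1}$ over $i\le k<\min(j,j')$, multiply by $z_j\bar z_{j'}$, and sum over $j,j'\ge i$. This gives \eqref{e:tri}.

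Take $i=1$ and suppose that $y=0$. Then \eqref{e:tri} forces $y_k=0$ for all $k$, so $z_jb_j=0$ for all $j$. The nonzero rows of $B$ are therefore linearly independent, and there are exactly $r$ of them. By \eqref{e:swap}, a zero row is followed only by zero rows. Hence the nonzero rows are the first $r$. The same argument applies to $B^\top$ and $W^\top$.
\end{proof}

The leading block is a second-order critical point for the leading $r\times r$ submatrix of $W$. We may thus assume that $p=q=r$ and that $B$ is invertible, and we do so in the next three lemmas. Let $B_k$ be the $k\times r$ matrix formed by the first $k$ rows of $B$, and put
\[
 M\Let B^{-1}N,\qquad G_k\Let B_k^*B_k=B^*P_kB,\qquad G\Let G_r .
\]
At a critical point, $BMB^*=NB^*$ and $GM=B^*N$ are Hermitian. Hence
\begin{equation}\label{e:M}
 M=M^*,\qquad [M,G]=0,\qquad b_i(D_i-M)=0\quad\text{for all }i.
\end{equation}
For a $k\times r$ matrix $X$ with rows $x_i$, define
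\[
 F_k(X)\Let\sum_{i\le k}x_iD_ix_i^*,\qquad
 \Phi_k(X)\Let\sum_{i\le k}x_i(D_i-M)x_i^*=F_k(X)-\tr(MX^*X).
\]
The next lemma says that any small unitary change of the columns can be followed by a unitary change of the rows so that $F_k$ changes by at least as much as the linear function $\tr(M\,\cdot\,)$ of the Gram matrix.

\begin{lemma}\label{l:qr}
Let $B$ be a critical point, let $k\le r$, and let $R(t)$ be a smooth curve of unitary $r\times r$ matrices with $R(0)=I$. For small $t$ write
\[
 B_kR(t)B^{-1}=U(t)Z(t),
\]
where $U(t)$ is unitary of size $k$, and $Z(t)$ is $k\times r$ and upper triangular with positive diagonal. Put $\dot Z\Let Z'(0)$. Then
\begin{equation}\label{e:qr}
 F_k(U^*B_kR)-F_k(B_k)=\tr\bigl(M(R^*G_kR-G_k)\bigr)+t^2\,\Phi_k(\dot ZB)+O(t^3).
\end{equation}
Moreover $\Phi_k(\dot ZB)\ge0$, with equality only if $\dot Z_{ij}=0$ for all $j\ne i$.
\end{lemma}

\begin{proof}
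We have $B_kB^{-1}=(I\ \ 0)$. The QR factorization of the leading $k\times k$ block therefore provides smooth factors with $U(0)=I$ and $Z(0)=(I\ \ 0)$. The matrix $X\Let U^*B_kR=ZB$ satisfies $X^*X=R^*G_kR$. By \eqref{e:M}, $\Phi_k(B_k)=0$ and
\[
 \Phi_k(X)=\Phi_k(X-B_k)=t^2\Phi_k(\dot ZB)+O(t^3).
\]
This proves \eqref{e:qr}. The $i$-th row of $\dot ZB$ is $y=\sum_{j\ge i}\dot Z_{ij}b_j$. Since $b_jM=b_jD_j$, the number $y(D_i-M)y^*$ is the left-hand side of \eqref{e:tri} with $z_j=\dot Z_{ij}$. It is thus nonnegative, and it vanishes only if $\sum_{j>i}\dot Z_{ij}b_j=0$. The rows of $B$ are independent, so the last assertion follows.
\end{proof}

By \eqref{e:M} there is an orthonormal basis $v_1,\dots,v_r$ with $Gv_a=\nu_av_a$ and $Mv_a=\theta_av_a$. Our first use of Lemma \ref{l:qr} shows that the two lists of eigenvalues are ordered alike.

\begin{lemma}\label{l:order}
At a second-order critical point, $\nu_a>\nu_b$ implies $\theta_a>\theta_b$.
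\end{lemma}

\begin{proof}
Apply Lemma \ref{l:qr} with $k=r$, and let $R(t)$ be the rotation through the angle $t$ in the plane of $v_a$ and $v_b$. The curve $U^*BR$ lies in $\So(\Sigma)$, and the trace in \eqref{e:qr} equals $-(\theta_a-\theta_b)(\nu_a-\nu_b)\sin^2t$. Therefore
\[
 (\theta_a-\theta_b)(\nu_a-\nu_b)\ge\Phi_r(\dot ZB)\ge0 .
\]
Suppose that $\theta_a=\theta_b$. Then $\dot Z$ is diagonal and real. Differentiating $R^*GR=B^*Z^*ZB$ at $t=0$ gives
\begin{equation}\label{e:diagZ}
 \pm(\nu_a-\nu_b)(v_av_b^*+v_bv_a^*)=2\sum_i\dot Z_{ii}\,b_i^*b_i .
\end{equation}
The range of the right-hand side is spanned by those $b_i^*$ for which $\dot Z_{ii}\ne0$. Each of them lies in the span of $v_a$ and $v_b$, and so satisfies $b_iD_i=b_iM=\theta_ab_i$. As the diagonal entries of $D_i$ are distinct, such a row has a single nonzero entry. By \eqref{e:orth} this is also the only nonzero entry in its column, so $b_i^*b_i$ commutes with $G$. Thus the right-hand side of \eqref{e:diagZ} commutes with $G$. The left-hand side does not, which is a contradiction.
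\end{proof}

For $k\le r$ and $l<r$, define
\[
 \gamma_{kl}\Let\re\tr\bigl(MP_l^\perp G_kP_l\bigr).
\]
Multiplying \eqref{e:sum} by $M$ and taking the trace, we find that at every critical point
\begin{equation}\label{e:sumgamma}
 \sum_{k\le r,\ l<r}c_{kl}\gamma_{kl}=0 .
\end{equation}
We also have $\gamma_{rl}=\tr(MGP_l)-\tr(MP_lGP_l)$. Expanding in the basis $(v_a)$ and using $P_l^2=P_l$ gives
\begin{equation}\label{e:gammar}
 \gamma_{rl}=\sum_{a<b}(\theta_a-\theta_b)(\nu_a-\nu_b)\,|v_a^*P_lv_b|^2 .
\end{equation}
The following lemma is the main step. It is the only one that needs complex variations.

\begin{lemma}\label{l:corner}
At a second-order critical point, $\gamma_{kl}\ge0$ for all $k\le r$ and $l<r$. If $\gamma_{kl}=0$, then $(BP_lB^{-1})_{ij}=0$ whenever $i\le k<j$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:qr} with $R(t)\Let e^{\ii t}P_l+P_l^\perp$. Right multiplication by $R(t)$ does not change the moduli of the entries of a matrix. Hence
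\[
 F_k(U^*B_kR)-F_k(B_k)=F_k(U^*B_k)-F_k(B_k)=F\bigl((U^*\oplus I)B\bigr)-F(B).
\]
The curve $(U(t)^*\oplus I)B$ lies in $\So(\Sigma)$, so the coefficient of $t^2$ in this expression is at most zero. On the other hand,
\[
 \tr\bigl(M(R^*G_kR-G_k)\bigr)=2\re\bigl((e^{\ii t}-1)\tr(MP_l^\perp G_kP_l)\bigr),
\]
in which the coefficient of $t^2$ is $-\gamma_{kl}$. By \eqref{e:qr},
\[
 \gamma_{kl}\ge\Phi_k(\dot ZB)\ge0 .
\]
If $\gamma_{kl}=0$, the last $r-k$ columns of $\dot Z$ vanish. Differentiating the factorization gives $\ii B_kP_lB^{-1}=U'(0)(I\ \ 0)+\dot Z$, so the last $r-k$ columns of $B_kP_lB^{-1}$ vanish as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:monge}]
(i) Let $B$ be a second-order critical point. The case $B=0$ is trivial, and by Lemma \ref{l:rank} we may assume that $B$ is invertible of size $r$. By Lemma \ref{l:corner}, every term of \eqref{e:sumgamma} is nonnegative, hence zero. Since $c_{rl}>0$, we get $\gamma_{rl}=0$ for all $l<r$. By \eqref{e:gammar} and Lemma \ref{l:order}, $v_a^*P_lv_b=0$ whenever $\nu_a\ne\nu_b$. Thus $G=B^*B$ commutes with every $P_l$, and so is diagonal. Applying this to $B^\top$ and $W^\top$ shows that $BB^*$ is diagonal too.

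We claim that $B$ has exactly one nonzero entry in each row and each column. The identity $(BB^*)B=B(B^*B)$ shows that $B_{ij}\ne0$ implies $(BB^*)_{ii}=(B^*B)_{jj}$. This proves the claim when the singular values are distinct. If instead $W$ is strict, then all $\gamma_{kl}$ vanish, and $BP_lB^{-1}$ is lower triangular by Lemma \ref{l:corner}. This matrix equals $BP_lG^{-1}B^*$, which is Hermitian, so it is diagonal. Consequently $B(P_l-P_{l-1})B^{-1}$ is diagonal of rank one for $l=1,\dots,r$. Its range is spanned by the $l$-th column of $B$, and the claim follows.

Suppose that $B$ is not diagonal. Then there are $i<i'$ and $j<j'$ such that $x\Let B_{ij'}$ and $y\Let B_{i'j}$ are nonzero. Inequality \eqref{e:swap} for the rows $i,i'$ reads
\[
 (w_{ij}-w_{i'j})|y|^2\le(w_{ij'}-w_{i'j'})|x|^2 .
\]
By \eqref{e:monge} this gives $|y|\le|x|$, with strict inequality if $W$ is strict. The transposed argument gives $|x|\le|y|$. Since $|x|$ and $|y|$ are two members of the list of singular values, this is impossible under either hypothesis.

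Hence $B$ is diagonal and $M=\diag(w_{11},\dots,w_{rr})$. The numbers $w_{aa}$ decrease, so by Lemma \ref{l:order} the numbers $|B_{aa}|$ do not increase. This proves that $B\in\To(\Sigma)$. In particular, the maximum of $F$ on the compact set $\So(\Sigma)$ is attained in $\To(\Sigma)$. As $F$ is constant on $\To(\Sigma)$, every element of $\To(\Sigma)$ is a maximizer.

(ii) The $1\times2$ and $2\times1$ submatrices show that the rows and columns of $W$ decrease strictly. For a $2\times2$ submatrix, comparison with an antidiagonal matrix gives
\[
 w_{ij}\sigma_1^2+w_{i'j'}\sigma_2^2\ge w_{ij'}\sigma_1^2+w_{i'j}\sigma_2^2\qquad\text{for all }\sigma_1>\sigma_2\ge0 .
\]
Letting $\sigma_2\to\sigma_1$ yields \eqref{e:monge}.

(iii) Let $B$ be a second-order critical point on the real orbit. Lemmas \ref{l:first}, \ref{l:rank} and \ref{l:order} hold with the same proofs, using real rotations and a real basis $(v_a)$. In particular, $B$ is also a critical point on the complex orbit, and we may take it invertible of size $r\le4$. For distinct singular values, the proof of (i) uses Lemma \ref{l:corner} only through the inequalities $\gamma_{kl}\ge0$. It suffices to prove these for $k\le2$ and for $k\ge r-1$.

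For $k\le2$, \eqref{e:tworows} and \eqref{e:swap} show that no complex unitary matrix acting on the first $k$ rows increases $F$. The proof of Lemma \ref{l:corner} therefore applies. For $k=r$ we use \eqref{e:gammar} and Lemma \ref{l:order}. Finally, the computation that gave \eqref{e:tri}, with $\max(j,j')$ in place of $\min(j,j')$, shows that for $y=\sum_jz_jb_j$,
\[
 y(M-D_r)y^*=\sum_{k<r}\Bigl(\sum_{j\le k}z_jb_j\Bigr)(D_k-D_{k+1})\Bigl(\sum_{j\le k}z_jb_j\Bigr)^*\ge0 .
\]
Since $(M-D_r)b_r^*=0$ and $P_lD_rP_l^\perp=0$, it follows that
\[
 \gamma_{r-1,l}=\gamma_{rl}-b_rP_lMP_l^\perp b_r^*=\gamma_{rl}+b_rP_l(M-D_r)P_lb_r^*\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:flow}]
From now on $N\Let W\circ H$. The tangent vectors of $\Mo(\lambda)$ at $H$ are the matrices $[H,\Omega]$ with $\Omega$ skew-Hermitian. In the normal metric \citep{HM}, the length of such a vector is $\norm{\Omega}$ when $\Omega$ is chosen orthogonal to the matrices commuting with $H$. The matrix $[H,N]$ is skew-Hermitian and has this orthogonality property. Moreover, the derivative of $f$ in the direction $[H,\Omega]$ is
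\[
 \tr\bigl(N[H,\Omega]\bigr)=\tr\bigl([H,N]^*\Omega\bigr).
\]
Thus \eqref{e:flow} is the gradient flow of $f$, and its equilibria are given by $[H,N]=0$. This holds for every real symmetric $W$ and every spectrum, and also on the real orbit. Proposition \ref{p:gradient} gives (i). For (ii) and (iii) it remains to show that every second-order critical point $H$ of $f$ has the stated form.

Let $J\Let\diag\bigl((-1)^{n-i}\bigr)$, so that $JN=-NJ$ and $\tr J\in\{0,1\}$. Choose an orthonormal basis with $Hu_a=\lambda_au_a$, real in case (iii). Since $[H,N]=0$, we have $Nu_a=\mu_au_a$ for some real numbers $\mu_a$. We claim that
\begin{equation}\label{e:pair}
 Ju_a\text{ is a multiple of }u_{n+1-a}\text{ for every }a.
\end{equation}
Fix $a<b$ and put $X\Let u_au_b^*+u_bu_a^*$. Rotating $u_a$ and $u_b$ through the angle $t$ changes $H$ by
\[
 (\lambda_a-\lambda_b)\bigl(\sin t\cos t\,X-\sin^2t\,(u_au_a^*-u_bu_b^*)\bigr).
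\]
The coefficient of $t^2$ in the resulting change of $f$ is $(\lambda_a-\lambda_b)^2f(X)-(\lambda_a-\lambda_b)(\mu_a-\mu_b)$. Hence
\[
 \mu_a-\mu_b\ge(\lambda_a-\lambda_b)f(X)\ge0 .
\]
So the $\mu_a$ do not increase, and since the spectrum of $N$ is symmetric, $\mu_{n+1-a}=-\mu_a$.

Suppose that $\mu_a=\mu_b$. Then $f(X)=0$. The weights with $i+j$ odd are positive, so $X$ commutes with $J$. Its eigenvectors $u_a\pm u_b$, which belong to simple eigenvalues, are therefore eigenvectors of $J$. They are also eigenvectors of $N$, and $JN=-NJ$ forces $\mu_a=0$. The nonzero eigenvalues of $N$ are thus simple, and \eqref{e:pair} holds whenever $\mu_a\ne0$.

The kernel of $N$ is invariant under $J$. The trace of $J$ on it equals $\tr J$, because $J$ exchanges the other eigenspaces in pairs. If the kernel has dimension at most one, \eqref{e:pair} follows at once. If it has dimension two, then $J$ has trace zero on it and eigenvectors $u_m\pm u_{m+1}$, so $Ju_m=\pm u_{m+1}$. A larger kernel is impossible. Indeed, for three distinct basis vectors $u_a,u_b,u_c$ in the kernel, neither of $u_a\pm u_b$ is orthogonal to either of $u_a\pm u_c$. All these eigenvectors of $J$ would then belong to one eigenvalue, and $J$ would be $\pm I$ on the kernel, contrary to $\tr J\in\{0,1\}$. This proves \eqref{e:pair}.

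By \eqref{e:pair},
\begin{equation}\label{e:odd}
 \tfrac12(H-JHJ)=\sum_{a=1}^ns_au_au_a^*,\qquad s_a\Let\tfrac12(\lambda_a-\lambda_{n+1-a}),
\end{equation}
and $s_1>\dots>s_n$. Let $B\Let(H_{n+2-2a,\,n+1-2b})$, a matrix of size $(n-m)\times m$. After a reordering of the indices, the left-hand side of \eqref{e:odd} is $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$. So $B$ has the singular values $s_1>\dots>s_m>0$.

Now $f(H)=F_{\widehat W}(B)$, and conjugation by the unitary matrices commuting with $J$ realizes all maps $B\mapsto UBV^*$. Hence $B$ is a second-order critical point of $F_{\widehat W}$. In the real case the same holds with orthogonal matrices, and $n\le9$ means $m\le4$. By Theorem \ref{t:monge}(i) or (iii), $B$ is diagonal with $|B_{aa}|=s_a$.

We can now read the eigenvectors off \eqref{e:odd}. For $a\le m$, the vectors $u_a$ and $u_{n+1-a}$ are supported on the indices $n+1-2a$ and $n+2-2a$. There they are proportional to $(\zeta_a,1)^\top$ and $(\zeta_a,-1)^\top$ for some $|\zeta_a|=1$. For $n$ odd, $u_{m+1}$ is supported on the index $1$. Therefore $H=\sum_a\lambda_au_au_a^*$ has the stated form.

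For (iv), let $H$ be a zero-diagonal Jacobi matrix. Then $W\circ H$ differs by $2H$ from the matrix $N(H)$ of \citep{SCRL}, so the two double bracket equations agree at $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pd}]
By Proposition \ref{p:gradient} it suffices to show that every critical point $H$ is diagonal, and that every second-order critical point is sorted. At a critical point $HN$ is Hermitian, which is all that was used to derive \eqref{e:sum}. So \eqref{e:sum} holds with $B=H$. We pair it with $-H^{-1}$, which amounts to differentiating $f$ along a flow of the Toda hierarchy \citep{DNT}. With $X\Let P_kHP_l$,
\[
 -\tr\bigl(H^{-1}P_l^\perp HP_kHP_l\bigr)=\tr(XH^{-1}X^*)-\tr X=\bigl\lVert(X-P_kP_lH)H^{-1/2}\bigr\rVert^2,
\]
where the last step uses $\tr(XP_kP_l)=\tr(P_kP_lH)=\tr X$. Consequently
\[
 \sum_{k\le n,\ l<n}c_{kl}\,\bigl\lVert P_k[H,P_l]H^{-1/2}\bigr\rVert^2=0 .
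\]
All the coefficients are nonnegative and $c_{nl}>0$. Thus $H$ commutes with every $P_l$, and $H=\diag(h_1,\dots,h_n)$.

Suppose that $h_i<h_j$ for some $i<j$. A rotation through the angle $t$ in the coordinates $i,j$ changes $f$ by
\[
 t^2(h_j-h_i)\bigl((w_{ii}-w_{ij})h_i+(w_{ij}-w_{jj})h_j\bigr)+O(t^4).
\]
The coefficient of $t^2$ is positive, so $H$ is not a second-order critical point.
\end{proof}

\section{Examples}\label{s:examples}

The first three examples concern extensions of the Kac--van Moerbeke flow. The last two are further applications of Theorem \ref{t:monge}.

\begin{example}\label{ex:kvm}
For $\frac12\le\tau<1$ and $i+j$ odd, let
\[
 w_{ij}\Let(1-\tau)(i+j-1)+(2\tau-1)\min(i,j).
\]
These weights are positive, increase strictly in each index, satisfy \eqref{e:monge}, and have $w_{i,i+1}=i$. So Theorem \ref{t:flow} provides extensions of the Kac--van Moerbeke flow in every dimension. For $n=4$, the only weight not fixed by $w_{i,i+1}=i$ is $\omega\Let w_{14}$, and
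\[
 \widehat W=\begin{pmatrix}3&\omega\\2&1\end{pmatrix}
\]
is a monotone Monge matrix exactly when $1<\omega\le2$. For such $\omega$, almost every real symmetric matrix with spectrum $\{9,4,2,-1\}$ flows to
\[
 \begin{pmatrix}3&\pm1\\ \pm1&3\end{pmatrix}\oplus\begin{pmatrix}4&\pm5\\ \pm5&4\end{pmatrix},
\]
with a choice of sign in each block.
\end{example}

\begin{example}\label{ex:saddle}
Take $n=4$ and $\omega=3/2$. For all real $x$ and $y$, the matrix
\[
 B=\begin{pmatrix}x&2y\\ \sqrt3\,y&-\sqrt3\,x\end{pmatrix}
\]
satisfies \eqref{e:orth} and its analogue for columns. The symmetric matrix $H$ that has $B$ in rows $4,2$ and columns $3,1$, and zeros where $i+j$ is even, is therefore an equilibrium of \eqref{e:flow}. For $xy\ne0$ it has simple spectrum and is irreducible. Thus ``almost every'' cannot be dropped from Theorem \ref{t:flow}(ii), and first-order conditions alone cannot yield the block structure.
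\end{example}

\begin{example}\label{ex:fail}
Take $n=4$, $\omega=11/4$ and the spectrum $\{\pm1,\pm2\}$. The rows and columns of $\widehat W$ still decrease strictly, but \eqref{e:monge} fails. Suppose that $H$ is block-diagonal with blocks of size at most two, in some ordering of the indices. The off-diagonal entry of a block has modulus at most half the gap between its eigenvalues. So $B$ has at most two nonzero entries, in different rows and columns, with moduli bounded by $(2,1)$ or by $(\frac32,\frac32)$. This gives $f(H)\le13$.

Now let $B=\diag(2,1)R$, where $R$ is the rotation through $\pi/4$, and form $H$ as in Example \ref{ex:saddle}. Then $f(H)=13$, but \eqref{e:orth} fails, so $H$ is not a critical point. Hence $\{f>13\}$ is a nonempty open subset of the orbit. No solution starting there converges to a matrix with blocks of size at most two.
\end{example}

\begin{example}
Let $W\in\R^{n\times n}$ satisfy \eqref{e:monge} strictly, without any monotonicity. Adding $\alpha_i+\beta_j$ to $w_{ij}$ changes $F_W$ on the unitary group $\So(I)$ by a constant, so we may assume that $W$ is a strict monotone Monge matrix. By Theorem \ref{t:monge}(i) and Proposition \ref{p:gradient}, the matrix $(|B_{ij}(t)|^2)$ converges to the optimal assignment along almost every gradient trajectory. The rows and columns of $W$ may be presented in any order, since the flow is equivariant under permutations.

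In this case the conclusion also holds on the real orthogonal group, the setting of \citep{BW}. Multiplying \eqref{e:sum} by $b_n$ on the left and by $b_n^\top$ on the right gives
\[
 \sum_{k,l<n}c_{kl}\sum_{i\le k}\bigl(b_iP_lb_n^\top\bigr)^2=0 .
\]
So $b_nP_l$ is a multiple of $b_n$ for every $l$, and $b_n$ has a single nonzero entry. Deleting its row and column and using induction, we see that every critical point is a signed permutation matrix. The non-diagonal ones fail the second-order condition, as in the proof of Theorem \ref{t:monge}(i).
\end{example}

\begin{example}
The set $\So(\Sigma)$ is the orbit of a bipartite pure quantum state, with Schmidt coefficients $\sigma_a$, under local unitary operations. The function $F_W$ is the expectation of the observable $\sum w_{ij}|ij\rangle\langle ij|$. Gradient flows on such orbits are studied in \citep{SGDH}. Under the hypotheses of Theorem \ref{t:monge}(i) this control landscape has no traps, although the observable is in general not a sum of local terms.
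\end{example}

\section{Conclusions and Future Direction}\label{s:concl}

The Monge inequalities, together with strict monotonicity, characterize the weights for which local ascent of $\sum w_{ij}|B_{ij}|^2$ over complex matrices finds the sorted singular value decomposition, for all submatrices of weights and all distinct singular values. This gives Brockett's almost global convergence for state-dependent double bracket flows with a full-dimensional cone of admissible weights, without a classification of their equilibria.

Two questions remain open. The first is whether Theorem \ref{t:monge}(i) holds for real matrices of every rank. The proof of Lemma \ref{l:corner} changes the phases of some columns continuously, and over the reals only a change of sign is available. The first undecided case has rank five. The second question concerns weights that grow with the distance from the diagonal and are not confined to a bipartite pattern, such as $w_{ij}=(\alpha_i-\alpha_j)^2$ or the weights of the quantum Fisher information. For the latter, the global maximum again pairs $\lambda_a$ with $\lambda_{n+1-a}$ \citep{FFB}. We do not know whether there are other local maxima, since our argument needs to move the rows and the columns of $B$ independently.

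\end{document}
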